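# Sharp Horizon Limits for Learning-Based Model Predictive Control with an Exact Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based model predictive control (LBMPC) applies one input sequence to two models: a nominal model that enforces safety and a learned model that determines the cost. This paper asks what the controller does when learning has fully succeeded and the horizon $N$ is long. If the nominal matrix $A$ is exponentially unstable, it can do almost anything. Away from the nominal steady states, every smooth feedback that the constraints strictly permit is approximated by LBMPC for some arbitrarily small modeling error that the controller knows exactly. The same holds near the set point whenever the powers of $A$ are unbounded. We also show that the robustness margin of LBMPC has exact order $1/(\sqrt N+\max_{k\le N}\|I+A+\dots+A^{k-1}\|)$, so it tends to zero even for stable systems. Finally, two changes to the learned prediction give a margin that does not depend on the horizon, while preserving the feasible set and the safety guarantee.

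## 1 Introduction

A predictive controller is expected to improve as its model becomes more accurate and its horizon becomes longer. Learning-based model predictive control (LBMPC), due to Aswani, Gonzalez, Sastry, and Tomlin [1], pursues the first kind of improvement without giving up safety. Tube constraints [4] are imposed on a fixed linear model, and the cost is evaluated on a second model containing a learned term called the oracle. The scheme is safe for every oracle and robustly stable for small oracles. Under sufficient excitation its control law converges to the one given by the exact oracle, and the exact-oracle law has since been used as a benchmark for regret [5]. These results concern a fixed horizon, and they do not say whether that law is a good one.

This paper studies the exact-oracle law for long horizons. We show that (a) it can approximate an essentially arbitrary feedback, however small the modeling error; (b) it can fail to regulate a plant that is regulated when learning is switched off; (c) the size of oracle that LBMPC tolerates has an exact order in the horizon; and (d) a modified scheme removes the dependence on the horizon.

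The reason is that a shared input cancels from the difference between the two predictions. This difference follows the open-loop dynamics and is driven only by the oracle. The constraints keep one prediction bounded and the cost keeps the other bounded. The optimizer must therefore choose where along its plan the modeling error occurs, and for long horizons this choice overrides the designer's objective.

The behavior differs from that of single-model MPC, whose stability under model mismatch is studied in [7, 9, 12]. Moldenhauer et al. [14] recently obtained margins for single-model MPC that are uniform in the horizon, and our results show that LBMPC has no such margin. It is also known that broad classes of feedback laws are optimal for a suitably designed objective [2, 3]. Here the objective and constraints are given in advance, and only the plant is perturbed. Schemes that tie the safety prediction to just the first inputs [8, 17] have a different structure, and our negative results do not apply to them.

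After fixing notation, we prove that LBMPC is robust when the oracle lies below a horizon-dependent threshold. We then show what an exact oracle can do above the threshold, give an example with a quadratic actuator, and deduce the exact order of the margin. The modified scheme is analyzed last.

## 2 Preliminaries

This section fixes the notation and recalls the controller of [1].

### 2.1 Mathematical Notation

We write $A'$ for the transpose, $|\cdot|$ for the Euclidean norm, and $\|x\|_Q^2=x'Qx$. The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. Constants denoted $C$ may change from line to line, but never depend on the horizon or on the size of the oracle. The relation $f_N\asymp g_N$ means that $f_N/g_N$ lies between two positive constants for all large $N$.

For a square matrix $A$, let $\Sigma_k=\sum_{j<k}A^j$ and define
$$a_N=\max_{0\le k\le N}\|A^k\|,\qquad \sigma_N=\max_{k\le N}\|\Sigma_k\|,\qquad b_N=\sqrt N+\sigma_N .$$
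Let $\rho$ be the spectral radius of $A$. Let $\nu$ be the largest size of a Jordan block with eigenvalue of modulus $\rho$, and let $\nu_1$ be the largest size of a block with eigenvalue $1$ (zero if there is none). The Jordan form gives the following orders.

| | $\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|
| $a_N$ | $1$ | $N^{\nu-1}$ | $N^{\nu-1}\rho^N$ |
| $b_N$ | $\sqrt N$ | $N^{\max\{1/2,\,\nu-1,\,\nu_1\}}$ | $N^{\nu-1}\rho^N$ |

In particular, either $a_N\asymp b_N$ or $a_N=o(b_N)$.

### 2.2 Model

The plant is
$$x_{n+1}=Ax_n+Bu_n+d_n,$$
with $x_n\in\mathcal X\subset\mathbb R^p$, $u_n\in\mathcal U\subset\mathbb R^m$, and $d_n\in\mathcal W$. These three sets are compact convex polytopes, and $0\in\operatorname{int}\mathcal W$. A modeling error $g$ corresponds to $d_n=g(x_n,u_n)$. We assume throughout that $(A,B)$ is controllable and $\operatorname{rank}B=m<p$. The gain $K$ makes $A_K=A+BK$ Schur stable.

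Write $z=(x,u)$. The nominal steady states are $z_\theta=(\Lambda\theta,\Psi\theta)$ for $\theta\in\mathbb R^m$. The matrix $\Lambda$ is injective, and its range $\mathcal S$ is a proper subspace of $\mathbb R^p$. The *terminal feedback* is $u=\Psi\theta+K(x-\Lambda\theta)$.

As in [1], $\Omega$ is a closed convex set with the following property. If $(x,\theta)\in\Omega$ and $u$ is the terminal feedback, then $(x,u)$ and $z_\theta$ lie in $\mathcal X\times\mathcal U$, and $(Ax+Bu+w,\theta)\in\Omega$ for all $w\in\mathcal W$. With $\mathcal R_0=\{0\}$ and $\mathcal R_i=\bigoplus_{j<i}A_K^j\mathcal W$, put
$$\mathcal Z_i=(\mathcal X\ominus\mathcal R_i)\times(\mathcal U\ominus K\mathcal R_i),\qquad \Omega_i=\Omega\ominus(\mathcal R_i\times\{0\}).$$
These sets decrease with $i$. The set point is the origin, and we assume that every $\mathcal Z_i$ and $\Omega_i$ contains the ball of radius $r_0>0$ about it.

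### 2.3 Learning-Based MPC

An *oracle* is a continuous map $\mathcal O:\mathbb R^{p+m}\to\mathbb R^p$, and $\|\mathcal O\|_\infty$ is its supremum norm. It is *exact* if $\mathcal O=g$. It is *centered* if $\mathcal O(z_\theta)=0$ for all $\theta$.

At state $x$, a *plan* $(u_0,\dots,u_{N-1},\theta)$ generates two predictions from $\bar x_0=\tilde x_0=x$:
$$\bar x_{i+1}=A\bar x_i+Bu_i,\qquad \tilde x_{i+1}=A\tilde x_i+Bu_i+\mathcal O(\tilde z_i),\qquad \tilde z_i=(\tilde x_i,u_i).$$
The plan is *feasible* if $(\bar x_i,u_i)\in\mathcal Z_i$ for $i<N$ and $(\bar x_N,\theta)\in\Omega_N$. A state is feasible if it has a feasible plan. LBMPC minimizes the tracking cost of [1, 10],
$$\psi=\|\Lambda\theta\|_T^2+\sum_{i<N}\ell(\tilde z_i-z_\theta)+\|\tilde x_N-\Lambda\theta\|_P^2,\qquad \ell(x,u)=\|x\|_Q^2+\|u\|_R^2, \tag{1}$$
over feasible plans. Here $Q,R,T$ are positive definite and $P=A_K'PA_K+Q+K'RK$.

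Let $\kappa_N(x;\mathcal O)$ be the set of first inputs of global minimizers. At time $n$, the controller applies any element of $\kappa_N(x_n;\mathcal O_n)$. *Linear MPC* is the case $\mathcal O_n\equiv0$. Theorem 1 of [1] shows that applying the first input of any feasible plan leads to a feasible state, for every disturbance in $\mathcal W$.

The *gap* between the predictions is
$$e_k=\tilde x_k-\bar x_k=\sum_{j<k}A^{k-1-j}\mathcal O(\tilde z_j). \tag{2}$$
For a feasible plan, $\bar x_k$ and $\Lambda\theta$ lie in $\mathcal X$, and so
$$|e_k|\le C\big(1+\sqrt\psi\,\big),\qquad k\le N. \tag{3}$$

**Definition 1.** For $\epsilon>0$, the *margin* $\delta_N(\epsilon)$ is the supremum of all $\delta$ with this property: if $|d_n|\le\delta$ and $\|\mathcal O_n\|_\infty\le\delta$ for all $n$, then every closed-loop trajectory from a feasible state has $\limsup_n|x_n|\le\epsilon$.

*Remark 1.* Robust asymptotic stability (RAS) [1, 6] requires the stronger bound $|x_n|\le\beta(|x_0|,n)+\epsilon$, with $\beta$ of type $\mathcal{KL}$. We prove lower bounds for RAS and upper bounds for Definition 1, so the resulting orders hold for both notions.

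## 3 Robustness for Long Horizons

We first identify the law that LBMPC approaches when the horizon is long and the oracle is small enough. The argument is one of epi-convergence [15], with a lower limit for all plans and a matching construction of good plans.

### 3.1 The Limiting Control Law

A *path* is an infinite nominal trajectory $(z_i)_{i\ge0}$ together with a parameter $\theta$. Its cost is $\|\Lambda\theta\|_T^2+\sum_i\ell(z_i-z_\theta)$. It is *admissible* if $z_i\in\mathcal Z_i$ and $(\Lambda\theta,\theta)\in\Omega_i$ for all $i$. It has *slack* $s$ if the balls of radius $s$ about these points lie in the same sets.

Suppose $(x,\theta)\in\Omega_i$ and $u$ is the terminal feedback. The defining property of $\Omega$ gives $(x,u)\in\mathcal Z_i$ and $(Ax+Bu,\theta)\in\Omega_{i+1}$. Hence the nominal prediction of a feasible plan, continued by the terminal feedback, is an admissible path of finite cost.

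Let $q(z)$ be the least cost of an admissible path with $z_0=z$, and let $V(x)=\inf_uq(x,u)$. When finite, these infima are attained by compactness and Fatou's lemma, and the minimizers are unique by strict convexity. Write $\kappa(x)$ for the optimal first input.

Both $q$ and $V$ are convex. They are therefore continuous on $\mathcal F=\operatorname{int}\operatorname{dom}q$ and on its projection $\mathcal F_x=\operatorname{int}\operatorname{dom}V$, respectively. Without the admissibility requirement, the optimal path from $z$ is linear in $z$ and bounded by $C|z|$. So there is an open ball $\mathcal B\subset\mathcal F$ about the origin on which $q$ is the least cost over *all* paths. Every pair $(x,u_0)$ that LBMPC can use, for any horizon, lies in the closure of $\mathcal F$.

**Lemma 1.** *Let $\mathcal C\subset\mathcal F$ be compact and let $\gamma>0$. There are $\tau$ and $s>0$ such that every $z\in\mathcal C$ starts a path with slack $s$, cost at most $q(z)+\gamma$, and $z_i=z_\theta$ for $i\ge\tau$.*

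*Proof.* Fix $z$, and choose $t<1$ close enough to $1$ that $q(z/t)\le q(z)+\gamma/4$. Multiplying the optimal path from $z/t$ by $t$ gives slack $(1-t)r_0$ and does not increase the cost. Along this path, $z_i\to z_\theta$.

By controllability, a state deviation $v$ can be removed in $p$ steps with deviations of size $O(|v|)$. Doing this at a late time makes the path rest at $z_\theta$, keeps half the slack, and adds less than $\gamma/4$ to the cost. For $\hat z$ near $z$, add a trajectory that starts at $\hat z-z$ and is driven to zero in the same way. Since $q$ is continuous, this proves the claim on a neighborhood of $z$. Finitely many such neighborhoods cover $\mathcal C$. ∎

**Lemma 2.** *Consider a sequence of feasible plans with bounded costs and $\|\mathcal O\|_\infty\to0$, where the horizons and initial states may vary. Select an index $j<N$ in each plan. Along a subsequence, $\tilde z_j$ and $\theta$ converge to the first pair and parameter of a path whose cost is at most*
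$$\limsup\Big(\psi-\sum_{i<j}\ell(\tilde z_i-z_\theta)\Big).$$
*If $e_j\to0$, this path is admissible.*

*Proof.* Continue both predictions past time $N$ with the nominal dynamics, each under the terminal feedback applied to its own state. By the equation for $P$, the added stage costs sum to the terminal cost.

The cost bound makes $\theta$ and all $\tilde z_i$ uniformly bounded. A diagonal argument gives a subsequence along which $\theta$ and each $\tilde z_{j+i}$ converge. The limit obeys the nominal dynamics, and Fatou's lemma bounds its cost. If $e_j\to0$, then for each fixed $i$ the two predicted pairs at time $j+i$ have the same limit. The nominal pair lies in $\mathcal Z_{j+i}\subseteq\mathcal Z_i$, and all the constraint sets are closed. ∎

The decrease property in the next lemma is an infinite-horizon version of the argument in [10].

**Lemma 3.** *Let $f(x)=Ax+B\kappa(x)$.*

*(a) There are $r_1>0$ and a compact neighborhood $\mathcal H\subset\mathcal F_x$ of the origin such that $Ax+Bu+d\in\mathcal H$ whenever $q(x,u)<\infty$ and $|d|\le r_1$.*

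*(b) On $\mathcal F_x$, the law $\kappa$ is continuous and $V(f(x))<V(x)$ for $x\ne0$.*

*Proof.* If $(z_i)$ is admissible with finite cost and $w\in\mathcal W$, then so is the path $z_{i+1}+(A_K^iw,KA_K^iw)$. Choose $r_1$ so that $\mathcal W$ contains the ball of radius $2r_1$. Part (a) then holds with $\mathcal H$ the set of points whose open $r_1$-ball lies in $\operatorname{dom}V$.

If $x^k\to x\in\mathcal F_x$, every termwise limit of the optimal paths is admissible and costs at most $\lim V(x^k)=V(x)$. Uniqueness gives continuity of $\kappa$.

Shifting the optimal path from $x$ gives $V(x)\ge\ell(z_0-z_\theta)+V(f(x))$. It remains to exclude $z_0=z_\theta$ when $x\neq0$. In that case $V(x)\ge\|x\|_T^2$, and the constant path $z_\theta$ is admissible.

By Lemma 1, some path from $x$ comes to rest with positive slack. By convexity, the steady states between its resting point and the origin have uniform slack, so finitely many small $p$-step transfers lead to the origin. This gives an admissible path from $x$ with parameter $0$ and finite cost $J$. Combine it, with weight $t$, with the constant path. The result costs $(1-t)^2\|x\|_T^2+t^2J$, which is less than $\|x\|_T^2$ for small $t>0$. This is a contradiction. ∎

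### 3.2 A Lower Bound on the Margin

The learned model can be brought exactly to rest, even when the oracle is merely continuous. The fixed-point method used here is classical in controllability theory [13].

**Lemma 4.** *Suppose a path has $z_i=z_\theta$ for $i\ge\tau$, and $\|\mathcal O\|_\infty\le\delta$. Then the learned model has a trajectory from the same state with $|\tilde z_i-z_i|\le C_\tau\delta$ for all $i$. From time $\tau+p$ on, it rests at a point*
$$z_s=z_\theta+(\zeta,K\zeta),\qquad (I-A_K)\zeta=\mathcal O(z_s). \tag{4}$$
*If $\mathcal O$ is centered, one can take $\zeta=0$.*

*Proof.* The map $\zeta\mapsto(I-A_K)^{-1}\mathcal O(z_\theta+(\zeta,K\zeta))$ is continuous and bounded by $C\delta$. Brouwer's theorem gives a solution of (4), and this $z_s$ is a steady state of the learned model.

Apply the inputs of the path, adding a correction $v\in\mathbb R^{mp}$ over times $\tau,\dots,\tau+p-1$. Then $\tilde x_{\tau+p}=\Lambda\theta+Gv+E(v)$, where $G$ is the reachability matrix and $E$ is continuous with $|E|\le C_\tau\delta$. Let $G^+$ be a right inverse of $G$. By Brouwer's theorem, $v\mapsto G^+(\zeta-E(v))$ has a fixed point. It has size $O(\delta)$ and gives $\tilde x_{\tau+p}=\Lambda\theta+\zeta$. Hold the input at $\Psi\theta+K\zeta$ afterwards. ∎

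**Theorem 1.** *There is a type-$\mathcal{KL}$ function $\beta$ such that each $\epsilon>0$ admits $c>0$ and $N_0$ with the following property. If $N\ge N_0$, $x_0$ is feasible, and*
$$|d_n|\le c,\qquad\|\mathcal O_n\|_\infty\le c/b_N\qquad\text{for all }n,$$
*then $|x_n|\le\beta(|x_0|,n)+\epsilon$ for all $n$. For centered oracles, $c/b_N$ can be replaced by $c/a_N$.*

*Proof.* Consider a sequence of problems with $N\to\infty$, states $\hat x\to x\in\mathcal F_x$, and oracle sizes $\delta$ satisfying $\delta b_N\to0$. For centered oracles, assume only $\delta a_N\to0$. We first show that the optimal first inputs converge to $\kappa(x)$.

Fix $\gamma>0$. On a segment joining $(x,\kappa(x))$ to a point of $\mathcal F$ with the same state, convexity gives $(x,u)\in\mathcal F$ with $q(x,u)\le V(x)+\gamma$. Apply Lemma 1 to a small closed ball about $(x,u)$, and apply Lemma 4 to the resulting path from $(\hat x,u)$. This defines a plan. Its oracle values are constant from time $\tau+p$ on, so (1) and (2) give
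$$|e_k|\le\sigma_N|\mathcal O(z_s)|+2(\tau+p)a_N\delta,\qquad \psi\le q(\hat x,u)+\gamma+C\delta+CN|\zeta|^2. \tag{5}$$
In both cases the gap bound and the last two cost terms tend to zero. The nominal prediction is thus uniformly close to a path with slack, and the plan is eventually feasible.

Since $\gamma$ is arbitrary, the optimal costs have limit superior at most $V(x)$. Lemma 2 with $j=0$ shows that every limit $u_0$ of optimal first inputs has $q(x,u_0)\le V(x)$. Hence $u_0=\kappa(x)$.

Now let $\varsigma>0$. By compactness of $\mathcal H$, there are $c\le r_1$ and $N_0$ such that $|x_{n+1}-f(x_n)|\le\varsigma$ whenever $x_n\in\mathcal H$. Lemma 3(a) gives $x_n\in\mathcal H$ for all $n\ge1$.

The function $V$ is positive definite, so Lemma 3 makes it a continuous Lyapunov function for $f$ on the compact invariant set $\mathcal H$. Thus $|f^n(x)|\le\beta_0(|x|,n)$ on $\mathcal H$ for some type-$\mathcal{KL}$ function $\beta_0$. Put $\bar r=\max_{\mathcal H}|x|$, and choose $n_0$ with $\beta_0(\bar r,n_0)\le\epsilon/2$. For small $\varsigma$, uniform continuity keeps each trajectory segment of length $n_0$ within $\epsilon/2$ of the $f$-orbit of its first point. This gives the required bound with $\beta_0$ when $x_0\in\mathcal H$.

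If $x_0\notin\mathcal H$, then $|x_0|\ge r_1$, and we start from $x_1$ instead. Both cases are covered by
$$\beta(r,n)=\beta_0(r,n)+(r/r_1)\,\beta_0(\bar r,\max\{n-1,0\}).\qquad∎$$

*Remark 2.* Linear MPC meets the oracle condition for every $N$. Its tolerance to disturbances therefore does not shrink as the horizon grows.

## 4 The Exact Oracle

This section shows that both thresholds in Theorem 1 are sharp. The oracle equals the true modeling error in every construction, so none of the failures is caused by inaccurate learning.

### 4.1 Realization of Arbitrary Feedback Laws

Let $\mathcal G=\mathcal F$ if $\rho>1$, and let $\mathcal G=\mathcal B$ if $\rho=1$.

**Theorem 2.** *Suppose $a_N\to\infty$. Let $\mathcal D\subset\mathbb R^p\setminus\mathcal S$ be compact, let $\pi:\mathbb R^p\to\mathbb R^m$ be smooth with $(x,\pi(x))\in\mathcal G$ for $x\in\mathcal D$, and let $\eta>0$. There are $M,\delta_0>0$ and smooth modeling errors $g_\delta$, $0<\delta\le\delta_0$, with the following properties.*

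*(a) The function $g_\delta$ and each of its derivatives are uniformly $O(\delta)$. All the $g_\delta$ vanish on a common neighborhood of the steady states.*

*(b) If $\delta a_N\ge M$, then every $x\in\mathcal D$ is feasible, and*
$$|u-\pi(x)|<\eta\quad\text{for all }u\in\kappa_N(x;g_\delta).$$

*Proof.* We build a plant whose predictions start with a mismatch that can only be cancelled by obeying $\pi$. We then weight the mismatch so that postponing the cancellation does not pay.

*Step 1: The plant.* We are free to decrease $\eta$. Let $\mathcal D_\eta$ be the closed $\eta$-neighborhood of $\mathcal D$, and put
$$\Gamma_\eta=\{(x,u):x\in\mathcal D_\eta,\ |u-\pi(x)|\le\eta\}.$$
Choose $\gamma>0$, and then a smooth function $h$, so that for all small $\eta$ we have $\Gamma_\eta\subset\mathcal G$ and
$$\min_\theta\|x-\Lambda\theta\|_Q^2\ge6\gamma,\qquad |h(x)-q(x,u)|\le\gamma\qquad\text{on }\Gamma_\eta. \tag{6}$$
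This is possible because $\mathcal D\cap\mathcal S=\emptyset$ and $q$ is continuous on $\mathcal G$.

There are a real unit vector $y$ and $c_0>0$ with $|A^Ny|\ge c_0a_N$ for large $N$. Indeed, take a Jordan block of size $\nu$ and modulus $\rho$, and any $y$ whose last coordinate in that block is nonzero. Set $\bar\psi=\max_{\mathcal D}h+3\gamma$ and $L=\bar\psi/(6\gamma)$. Choose $\mu>0$ with $Le^{-\mu\gamma}\le c_0/4$.

Let $\chi$ and $\omega$ be smooth functions with values in $[0,1]$. The function $\chi$ equals $1$ on $\mathcal D$ and vanishes outside $\mathcal D_\eta$, while $\omega(0)=1$ and $\omega(v)=0$ for $|v|\ge\eta$. Define
$$\alpha(x)=\chi(x)e^{\mu h(x)},\qquad \varphi(x,u)=\alpha(x)\,\omega(u-\pi(x)),\qquad \Phi(x)=x+\delta\alpha(x)y .$$
For small $\delta$, the map $\Phi$ is a diffeomorphism, and we set
$$g_\delta(x,u)=\Phi^{-1}\big(A\Phi(x)+Bu-\delta\varphi(x,u)Ay\big)-Ax-Bu .$$
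The bounds in (a) hold because $\alpha$ and $\varphi$ are smooth with compact support. Also, $g_\delta(x,u)=0$ when neither $x$ nor $Ax+Bu$ lies in $\mathcal D_\eta$. This proves (a).

For a plan from $x\in\mathcal D$, let $\xi_i=\Phi(\tilde x_i)-\bar x_i$. Then $\xi_0=\delta\alpha(x)y$ and $\xi_{i+1}=A(\xi_i-\delta\varphi(\tilde z_i)y)$. Therefore
$$\xi_N=\delta\alpha(x)A^Ny-\delta\sum_{j<N}\varphi(\tilde z_j)A^{N-j}y. \tag{7}$$
Call $j$ a *visit* if $\varphi(\tilde z_j)\ne0$. At a visit, $\tilde z_j\in\Gamma_\eta$ and $|u_j-\pi(\tilde x_j)|<\eta$. We must show that $0$ is a visit of every optimal plan.

*Step 2: A plan with one visit.* Apply Lemma 1 to the graph of $\pi$ over $\mathcal D$, with the above $\gamma$. Let $(z_i^\circ)$ be the path from $(x,\pi(x))$, and use its parameter $\theta$. The constants $\tau$ and $s$ do not depend on $\eta$. Take $u_0=\pi(x)$, so that $\xi_1=0$. For $i\ge1$, take
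$$u_i=u_i^\circ+K(\bar x_i-x_i^\circ)+v_i .$$
Here $v_i=0$ if $\tilde x_i\notin\mathcal D_\eta$. Otherwise $|v_i|\le\eta$ is chosen to make $|u_i-\pi(\tilde x_i)|\ge\eta$.

There are no later visits, so $\Phi(\tilde x_i)=\bar x_i$ for $i\ge1$. Requiring $\delta_0\max\alpha\le\eta$ gives $|\tilde x_i-\bar x_i|\le\eta$. Since $A_K$ is stable, $|(\bar x_i,u_i)-z_i^\circ|\le C\eta$, with $C$ independent of $\eta$.

For small $\eta$ and $i\ge\tau$, the state $\tilde x_i$ is then too close to $\mathcal S$ to lie in $\mathcal D_\eta$. From that time on, $v_i=0$, $\tilde x_i=\bar x_i$, and the deviation from $z_\theta$ decays geometrically. The cost of the plan thus exceeds that of the path by $O(\eta)$, uniformly in $x$ and $N$. Fix $\eta$ so that this excess is at most $\gamma$ and $C\eta<s$. The plan is then feasible for $N\ge\tau$, and every optimal plan satisfies
$$\psi\le q(x,\pi(x))+2\gamma\le h(x)+3\gamma\le\bar\psi. \tag{8}$$
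By (6), each visit costs at least $6\gamma$. An optimal plan therefore has at most $L$ visits.

*Step 3: Later visits have small weight.* We claim that there is $\varsigma>0$ such that, for $\delta\le\varsigma$, an optimal plan satisfies
$$\psi-\sum_{i<j}\ell(\tilde z_i-z_\theta)\ge q(\tilde z_j)-\gamma \tag{9}$$
at every visit if $\rho=1$, and at every visit with $|e_j|\le\varsigma$ if $\rho>1$. Otherwise, Lemma 2 would give a path from some $z\in\Gamma_\eta$ with cost at most $q(z)-\gamma$. If $\rho>1$, this path is admissible. If $\rho=1$, then $z\in\mathcal B$. Either case is impossible.

At a visit $j\ge1$ satisfying (9), the first stage cost is at least $6\gamma$. Combining (6), (8), and (9) gives
$$6\gamma+h(\tilde x_j)-2\gamma\le h(x)+3\gamma .$$
Hence $h(\tilde x_j)\le h(x)-\gamma$ and $\varphi(\tilde z_j)\le e^{-\mu\gamma}\alpha(x)$. These visits contribute at most $(c_0/4)\alpha(x)\delta a_N$ in norm to (7).

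At any remaining visit $j\ge1$, we have $\rho>1$ and $\varsigma<|e_j|\le C\delta ja_j$. So $j\ge j_0(\delta)$, where $j_0(\delta)\to\infty$ as $\delta\to0$. Moreover, $\|A^{N-j}\|\le C\rho^{-j}a_N$, the function $\varphi$ is bounded, and $\alpha(x)\ge e^{-\mu\gamma}$. For small $\delta_0$, these visits also contribute at most $(c_0/4)\alpha(x)\delta a_N$.

*Step 4: Conclusion.* Suppose $0$ is not a visit of some optimal plan. For large $N$, (7) and Step 3 give
$$|\xi_N|\ge\tfrac12c_0e^{-\mu\gamma}\,\delta a_N .$$
However, (3) and (8) give $|\xi_N|\le|e_N|+\delta\max\alpha\le C$. Choose $M$ so large that $\delta a_N\ge M$ makes these bounds incompatible and, together with $\delta\le\delta_0$, implies the lower bounds on $N$ used above. This proves (b). ∎

*Remark 3.* The plant $g_\delta$ does not depend on $N$, so one plant exhibits the behavior for all long horizons. The required horizon is $O(\log(1/\delta))$ when $\rho>1$, and $O(1/\delta)$ for a double integrator.

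**Corollary 1.** *Suppose $a_N\to\infty$. There are a compact set $\mathcal D\not\ni0$ with nonempty interior, constants $M,\delta_0>0$, and errors $g_\delta$ as in Theorem 2(a), such that $\mathcal D$ is invariant under LBMPC with the exact oracle whenever $\delta\le\delta_0$ and $\delta a_N\ge M$.*

*Proof.* The $p$-periodic nominal trajectories form a vector space. By controllability, each map from this space to a state $x_i$ is onto. A real vector space is not a finite union of proper subspaces, so some periodic trajectory avoids $\mathcal S$. Scale it into $\mathcal B$, and extract a closed loop $(z_i^\circ)$ with distinct states.

Let $\mathcal D$ be the union of small disjoint balls $\|x-x_i^\circ\|_P\le r$. Choose a smooth $\pi$ that equals $u_i^\circ+K(x-x_i^\circ)$ on the $i$-th ball. Since $A_K$ is a strict contraction in $\|\cdot\|_P$, this feedback maps each ball into the interior of the next. Theorem 2 with small $\eta$ and $\delta_0$ gives the result. ∎

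*Remark 4.* For small $\delta$ and large $N$, switching the oracle off regulates these same plants from every feasible state. Theorem 1 eventually confines the state, and hence the input, to the neighborhood of the origin where $g_\delta=0$. Undisturbed linear MPC then converges to the set point ([10, Theorem 1]; see also [1, Proposition 1]).

### 4.2 Example: A Quadratic Actuator

The plants in Theorem 2 are designed, but an ordinary nonlinearity can also defeat regulation. Let $m=1$. Suppose $A$ has a simple eigenvalue $\lambda>1$ and all other eigenvalues inside the unit circle, as for a sampled inverted pendulum. Let $w'A=\lambda w'$ with $w'B=1$, and let the actuator deliver $u+\varepsilon u^2$.

**Proposition 1.** *Let $g(x,u)=\varepsilon Bu^2$ with $0<\varepsilon\le1$. There are $r,C>0$, independent of $\varepsilon$, such that $|x|\le r$ and $u\in\kappa_N(x;g)$ imply*
$$|u+(\lambda-1)w'x|^2\le C\sqrt N\lambda^{-N}/\varepsilon .$$

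*Proof.* The constant input $v=-(\lambda-1)w'x$ keeps $w'\bar x_i$ fixed, and the other modes are stable. With $\theta=0$, it is therefore a feasible plan for small $|x|$.

For a feasible plan, put $E=\sum_{j<N}\lambda^{-j-1}u_j^2$, and let $E_v$ be its value for the constant plan. Both plans satisfy $w'x+\sum_{j<N}\lambda^{-j-1}u_j=\lambda^{-N}w'\bar x_N$. Subtracting gives $\sum_{j<N}\lambda^{-j-1}(u_j-v)=O(\lambda^{-N})$, and hence
$$E=E_v+\sum_{j<N}\lambda^{-j-1}(u_j-v)^2+O(\lambda^{-N}).$$

Let $Ay=\lambda y$ with $w'y=1$. The sequence $A^kB-\lambda^ky$ is absolutely summable and the inputs are bounded, so (2) gives $e_k=\varepsilon\lambda^kEy+O(1)$ for $k\le N$. By the triangle inequality, $\sqrt\psi=\varepsilon c_NE+O(\sqrt N)$, where $c_N\asymp\lambda^N$ does not depend on the plan. An optimal plan thus has $E\le E_v+C\sqrt N\lambda^{-N}/\varepsilon$. The term $j=0$ gives the claim. ∎

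*Remark 5.* The limiting law does not depend on $Q$, $R$, $T$, or $\varepsilon$. Under it, the unstable coordinate $s=w'x$ obeys $s_{n+1}=s_n+\varepsilon(\lambda-1)^2s_n^2$. The origin of this limiting system is unstable for every $\varepsilon>0$.

### 4.3 The Exact Order of the Margin

A second mechanism operates even when $A$ is stable. The optimizer moves its artificial steady state to a place where the modeling error vanishes.

**Theorem 3.** *There are $\epsilon_0,M>0$ with the following property. For every large $N$, there are a smooth $g$ with $\|g\|_\infty\le M/b_N$ and a feasible $x_0$ such that LBMPC with the exact oracle gives $|x_n|\ge\epsilon_0$ for all $n$.*

*Proof.* If $a_N\asymp b_N$, apply Corollary 1. We may therefore assume $a_N=o(b_N)$.

Let $S$ and $K_S$ be the Riccati matrix and optimal gain for $(A,B,Q,R)$. Fix a small steady state $z^*=(x^*,u^*)=z_{\theta^*}\ne0$, and put $\pi(x)=u^*+K_S(x-x^*)$. Choose $r$ so that $\mathcal D=\{x:\|x-x^*\|_S\le r\}$ omits the origin. For small $z^*$ and $r$, the paths generated by $\pi$ from $\mathcal D$, with parameter $\theta^*$, have slack $r_0/2$.

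Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ within distance $\eta/2$ of $z^*$ and to $1$ beyond distance $\eta$. Choose $k\le N$ and a unit vector $v$ with $|\Sigma_kv|=\sigma_N$. Set $g=\delta\chi v$ with $\delta=M/b_N$. The constants $\eta$ and $M$ are fixed below, and $o(1)$ refers to $N\to\infty$.

From $x\in\mathcal D$, consider the plan $\theta=\theta^*$, $u_i=\pi(\tilde x_i)$. Its learned prediction stays within $C\delta$ of the path generated by $\pi$. So $g$ vanishes along it after a time that depends only on $\eta$, and its gap is $O(\delta a_N)=o(1)$. The plan is feasible for large $N$. Uniformly on $\mathcal D$, optimal plans therefore satisfy
$$\psi\le\|x^*\|_T^2+\|x-x^*\|_S^2+o(1). \tag{10}$$

Suppose an optimal plan has $|z_\theta-z^*|>2\eta$. Every index with $\chi(\tilde z_i)\ne1$ then has $|\tilde z_i-z_\theta|>\eta$. By (10), there are at most $L=L(\eta)$ such indices. Hence
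$$\delta(\sigma_N-La_N)\le|e_k|,\qquad \delta^2(N-L)\le\sum_{i<N}|g(\tilde z_i)|^2\le C\psi. \tag{11}$$
The last inequality follows from $g(\tilde z_i)=\tilde x_{i+1}-\Lambda\theta-[A\ \,B](\tilde z_i-z_\theta)$. Together, (3), (10), and (11) give $M=\delta b_N\le C_1+o(1)$, with $C_1$ independent of $M$ and $\eta$. Take $M>C_1$. For large $N$, every optimal plan then has $|z_\theta-z^*|\le2\eta$.

By Lemma 2 and (10), any limit $(x,u,\theta)$ of optimal first pairs and parameters as $N\to\infty$ satisfies
$$\|\Lambda\theta\|_T^2+\|x-\Lambda\theta\|_S^2+\|u-\Psi\theta-K_S(x-\Lambda\theta)\|^2_{R+B'SB}\le\|x^*\|_T^2+\|x-x^*\|_S^2 .$$
Indeed, the left side is the least cost of any path with these data. It follows that $|u-\pi(x)|\le C\sqrt\eta$, with $C$ independent of $\eta$. By compactness, all optimal first inputs on $\mathcal D$ are within $2C\sqrt\eta$ of $\pi$ for large $N$. Since $A+BK_S$ is a strict contraction in $\|\cdot\|_S$, the set $\mathcal D$ is invariant for small $\eta$ and large $N$. ∎

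Combining Theorems 1 and 3 with Corollary 1 determines the margin.

**Corollary 2.** *For every sufficiently small $\epsilon>0$,*
$$\delta_N(\epsilon)\asymp\frac{1}{\sqrt N+\max_{k\le N}\|I+A+\dots+A^{k-1}\|}.$$
*If only centered oracles are allowed, the margin stays bounded away from zero as $N\to\infty$ exactly when the powers of $A$ are bounded. Otherwise it has order $1/a_N$.*

*Remark 6.* The margin has order $N^{-1/2}$ for a stable system or an undamped oscillator, $N^{-\nu}$ for a chain of $\nu$ integrators, and $\rho^{-N}$ for simple dominant unstable eigenvalues. The compressor simulation in [1] has $\rho^N\approx1.4$, so its unstable modes grow very little over the horizon.

## 5 A Scheme with a Horizon-Independent Margin

Each of the two mechanisms suggests a change to the learned prediction. The nominal prediction and its constraints are left alone.

First, drive the learned model with $\tilde u_i=u_i+K(\tilde x_i-\bar x_i)$, and set $\tilde z_i=(\tilde x_i,\tilde u_i)$. Second, add a decision variable $\zeta$ subject to (4), and replace $z_\theta$ by $z_s$ throughout the cost (1). The applied input is still $u_0=\tilde u_0$. Both devices are known in single-model MPC, as prestabilized predictions [16] and as artificial steady states of the prediction model [7, 11].

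**Theorem 4.** *For bounded oracles, the modified scheme has the following properties.*

*(a) It has the same feasible plans as LBMPC, and hence the same safety guarantee.*

*(b) Theorem 1 holds with $c/b_N$ replaced by $c$.*

*(c) There is $c_1>0$ such that, if $N\ge2p$ and $|x|+\|\mathcal O\|_\infty\le c_1$, its minimizers are exactly those of unconstrained tracking MPC for the learned model.*

*Proof.* Equation (4) is solvable for every $\theta$, and its solutions form a compact set. Part (a) follows, and minimizers exist.

Let $\delta=\|\mathcal O\|_\infty$. The gap now obeys $e_{i+1}=A_Ke_i+\mathcal O(\tilde z_i)$, so $|e_i|\le C\delta$ for all $i$. Every trajectory of the learned model comes from a plan, through $u_i=\tilde u_i-Ke_i$. The trajectory in Lemma 4 has zero stage cost from time $\tau+p$ on. Thus (5) becomes
$$|e_k|\le C\delta,\qquad\psi\le q(\hat x,u)+\gamma+C\delta .$$
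As $\delta\to0$ and $N\to\infty$, both $\zeta$ and the gap tend to zero. Termwise limits of optimal plans are therefore admissible paths, and Fatou's lemma bounds their costs as in Lemma 2. The rest of the proof of Theorem 1 is unchanged, which gives (b).

For (c), let $z_s$ be any steady state of the learned model, and put $\zeta=(I-A_K)^{-1}\mathcal O(z_s)$. Then $z_s-(\zeta,K\zeta)$ is a nominal steady state, so (4) describes all steady states of the learned model. Dropping the tube constraints thus leaves exactly its tracking problem.

Apply Lemma 4 to a path that reaches the origin in $p$ steps. This gives cost at most $C(|x|+\delta)^2$. For any plan with at most this cost, $\theta$ and both predictions have size $O(|x|+\delta)$, uniformly in time. Such a plan satisfies the tube constraints when $c_1$ is small, so the two problems have the same minimizers. ∎

*Remark 7.* Part (c) shows that the benefit of learning is kept. With a small exact oracle, the controller near the set point is the tracking MPC of the true plant.

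*Remark 8.* Neither change suffices alone. The second has no effect on the plants of Theorem 2, for which $\zeta=0$ when $\delta$ is small. The first leaves intact the second estimate in (11), which produces the term $\sqrt N$.

## 6 Conclusion

Sharing an input sequence between two models keeps LBMPC safe, but it ties performance to the open-loop dynamics. For long horizons, an exactly learned and arbitrarily small modeling error can determine the control law. We found the exact order of the resulting margin and gave a modification whose margin is uniform in the horizon.

These results concern global minimizers, and the constants in the margin are not explicit. Computable constants would give a practical rule for choosing $N$. It also remains open whether Theorem 2 extends from $\mathcal B$ to all of $\mathcal F$ when $\rho=1$.
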